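\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,tabularx}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\up}{{\uparrow}}
\newcommand{\IrrEnum}{\textsc{IrrEnum}}
\newcommand{\BaseEnum}{\textsc{BaseEnum}}
\newcommand{\genproblem}[3]{\par\medskip\noindent
\begin{tabularx}{\textwidth}{@{\hspace{\parindent}}lX}
\multicolumn{2}{@{\hspace{\parindent}}l}{#1}\\
\textbf{Input:} & #2\\
\textbf{Output:} & #3
\end{tabularx}\par\medskip}

\begin{document}

\title{Independent-width and the translation\\ between the representations of a lattice}
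\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Translating between an implicational base and the irreducible closed sets of a closure system was recently shown to admit no output-polynomial time algorithm unless {\sf P$=$NP}.
We show that the problem is controlled by the independent-width $k$, a parameter that Defrain and Nourine defined for implicational bases and that turns out to depend only on the closure system.
For $k\geq 1$, both translations can be performed in time $N^{O(k\log N)}$, where $N$ is the size of the input plus the output.
Under the Exponential Time Hypothesis, neither can be performed in time $N^{o(k)+(\log N)^{O(1)}}$.
We then show that the number of subcubes needed to cover exactly a closure system with $n$ elements and $m$ irreducibles lies between $2^k$ and $m^{O(k\log n)}$, and that this exponent is optimal up to a constant factor.
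The same covering argument solves dualization in lattices given by their irreducibles in time $N^{O(k\log N)}$.

\medskip\noindent{\bf Keywords:} independent-width, implicational base, characteristic models, pseudo-closed sets, lattice dualization.
\end{abstract}

\section{Introduction}\label{sec:intro}

A lattice of closed sets is commonly represented either by an \emph{implicational base}, which is a set of rules $A\rightarrow b$ that the closed sets obey, or by its \emph{irreducible} closed sets, from which the others are obtained by intersection.
Passing from one representation to the other is a basic task in Horn logic, database theory and Formal Concept Analysis~\cite{Kha95,Wil17}.
It generalizes hypergraph dualization, which can be solved in output quasi-polynomial time~\cite{FK96,EGR26}.
Babin~\cite{Bab26} recently proved that it is co{\sf NP}-complete to decide whether a list of irreducibles is complete, and hence that neither translation is possible in output-polynomial time unless {\sf P$=$NP}.
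Output-polynomial or quasi-polynomial algorithms are known for modular and $k$-meet-semidistributive lattices~\cite{Wil00,BMN17}, and for acyclic bases that are ranked or of bounded degree~\cite{DNV21,DOV25}.
For bases in Boyce--Codd normal form, where every premise generates the ground set, the problem amounts to hypergraph dualization~\cite{EG95}.

In their study of lattice dualization, Defrain and Nourine~\cite{DN20} call a set of implications \emph{independent} when no conclusion follows from the premises of the other implications.
The \emph{independent-width} of a base is the largest size of such a set.
They use it as a feature of the particular base in the input.
In this paper we ask what the parameter says about the closed sets themselves.
A short argument shows that all bases of a closure system have the same independent-width, so that the parameter makes sense even when no base is known.
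Our main result is that the two representations can be recovered from each other when it is small.
Here and below, $N$ is the size of the input plus the output.

\begin{theorem}\label{thm:main}
In closure systems of independent-width at most $k$, where $k\geq 1$, the irreducible closed sets can be enumerated from any implicational base, and the Duquenne--Guigues base from the irreducible closed sets, in time $N^{O(k\log N)}$.
\end{theorem}

This bound is quasi-polynomial as long as $k$ is polylogarithmic.
It requires neither acyclicity nor any bound on the premises or on the degrees.
Width one already includes the Boyce--Codd case, as well as the bases with a single conclusion.
The latter encode hypergraph dualization, which has no output-polynomial algorithm under the Exponential Time Hypothesis (ETH)~\cite{KKW26}.
The other classes mentioned above have unbounded width, and are not subsumed.
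We prove more than is stated: the algorithm is incremental, it only needs an oracle for the closure operator, and $k$ only needs to bound a smaller parameter, the \emph{reduced width}, which is zero for the ideals of any poset.
See Theorem~\ref{thm:oracle}.
We also show that, under ETH, the linear dependence on $k$ in the exponent cannot be avoided (Theorem~\ref{thm:eth}).

Our second result tells what the parameter measures.
A \emph{cube} of a closure system is a family $\{K\mid C\subseteq K\subseteq U\}$ all of whose members are closed.
The least number $\beta$ of cubes covering the closure system is the size of a smallest DNF of the corresponding Horn function.
Khardon and Roth~\cite{KR96} showed that a small DNF forces few irreducibles.
The converse is false, and independent implications are, up to a quasi-polynomial, the only obstruction.

\begin{theorem}\label{thm:cover}
A closure system on $X$ with $m$ irreducibles and independent-width $k$ satisfies
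\[
2^k\leq \beta\leq (m+1)^{2k(1+\log|X|)}.
\]
For every $k\geq 1$, there are arbitrarily large closure systems of independent-width $k$ with $\beta\geq m^{(k\log |X|)/100}$.
\end{theorem}

Dualization in lattices given by their irreducibles is co{\sf NP}-complete~\cite{BK17}, and quasi-polynomial in the distributive case~\cite{Elb22}.
The proof of the upper bound extends the latter result to bounded, and even polylogarithmic, reduced width (Theorem~\ref{thm:dual}).

A comment on the closest earlier work is needed.
It is stated in \cite[Theorem~4.7]{DN20} that dualization is quasi-polynomial in lattices given by \emph{bases} of bounded independent-width.
This would give one direction of Theorem~\ref{thm:main} for constant $k$.
However, the counting bound on which that statement rests fails already for width one, as we show at the end of Section~\ref{sec:prelim}.
We therefore take only the definition from~\cite{DN20}.

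Section~\ref{sec:prelim} collects the definitions and shows that the width does not depend on the base.
The lower bound is proved in Section~\ref{sec:large}, Theorem~\ref{thm:main} in Section~\ref{sec:small}, and Theorem~\ref{thm:cover} in Section~\ref{sec:irr}.
Open questions are gathered in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Sets are finite throughout, $\log$ is in base two, and $[n]=\{1,\dots,n\}$.
A \emph{closure system} on a ground set $X$ is a family $\CC\subseteq 2^X$ that contains $X$ and is closed under intersection.
Its members, the \emph{closed} sets, form a lattice under inclusion.
We write $\phi(A)$ for the least closed set containing $A$.
We assume that $|X|\geq 2$ and that $\emptyset$ is closed; the elements of $\phi(\emptyset)$ can always be deleted.

An \emph{implication} $A\rightarrow b$ has a \emph{premise} $A\subseteq X$ and a \emph{conclusion} $b\in X\setminus A$.
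It is \emph{valid} if $b\in\phi(A)$.
A set is \emph{closed in} a set $\Sigma$ of implications if it contains the conclusion of every implication of $\Sigma$ whose premise it contains.
If the sets closed in $\Sigma$ are exactly those of $\CC$, then $\Sigma$ is an \emph{implicational base} of $\CC$.
A set $P$ is \emph{pseudo-closed} if it is not closed and $\phi(Q)\subseteq P$ for every pseudo-closed $Q\subsetneq P$.
The implications $P\rightarrow b$ with $P$ pseudo-closed and $b\in\phi(P)\setminus P$ form the \emph{Duquenne--Guigues base}, and every base has at least as many implications as there are pseudo-closed sets~\cite{GD86}.

A closed set is \emph{irreducible} if, for some $b\in X$, it is maximal among the closed sets avoiding $b$.
These are the meet-irreducible elements of the lattice.
A \emph{context} of $\CC$ is a family $\M\subseteq\CC$ such that every closed set is an intersection of members of $\M$, the empty intersection being $X$.
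Equivalently, for every closed set $F$ and $b\notin F$, some member of $\M$ contains $F$ and avoids $b$.
A family of closed sets is a context if and only if it includes all the irreducibles.
The operator $\phi$ is computable in polynomial time from a base and from a context.
We study the next two problems.

\genproblem{Enumeration of the irreducibles (\IrrEnum)}{An implicational base of a closure system $\CC$ on $X$.}{The irreducible closed sets of $\CC$.}

\genproblem{Enumeration of the Duquenne--Guigues base (\BaseEnum)}{A context of a closure system $\CC$ on $X$.}{The pseudo-closed sets of $\CC$.}

The size $N$ of an instance is $|X|$ plus the number of sets and implications in the input and in the output.

Two antichains $\B^+$ and $\B^-$ of closed sets are \emph{dual} if every closed set is contained in a member of $\B^+$ or contains a member of $\B^-$, and none does both.
\emph{Dualization} is the task of testing this property, or of computing $\B^-$ from $\B^+$.

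We now turn to the width.
Valid implications $A_1\rightarrow b_1,\dots,A_k\rightarrow b_k$ are \emph{independent} if $b_i\notin\phi(\bigcup_{j\neq i}A_j)$ for all $i\in[k]$.
Equivalently, there are closed sets $M_1,\dots,M_k$, which may be taken in any context, such that
\begin{equation}\label{eq:matching}
b_i\notin M_i\quad\text{and}\quad \bigcup_{j\neq i}A_j\subseteq M_i\qquad\text{for all } i\in[k].
\end{equation}
The \emph{independent-width} of a base is the largest size of an independent subset of it~\cite{DN20}.

\begin{lemma}\label{lem:invariant}
The independent-width of any base $\Sigma$ of $\CC$ is the largest size of an independent set of valid implications. In particular, it depends only on $\CC$.
\end{lemma}

\begin{proof}
The implications of $\Sigma$ are valid, which gives one inequality.
Conversely, let $A_i\rightarrow b_i$, $i\in[k]$, be valid and let $M_1,\dots,M_k$ be closed sets satisfying~\eqref{eq:matching}.
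The set $\phi(A_i)\setminus\{b_i\}$ contains $A_i$, so it is not closed.
As $\phi(A_i)$ is closed, $\Sigma$ has an implication $A_i'\rightarrow b_i$ with $A_i'\subseteq\phi(A_i)$.
These implications satisfy~\eqref{eq:matching} with the same sets $M_i$.
\end{proof}

Call a valid implication $A\rightarrow b$ \emph{compound} if $b\notin\phi(\{a\})$ for all $a\in A$.
The \emph{reduced width} of $\CC$ is the largest size of an independent set of compound implications.
It is at most the independent-width.
It is zero exactly when $\CC$ is closed under union, that is, when $\CC$ has a base whose premises are singletons.

We will use twice the following sampling argument, which goes back to Clarkson~\cite{Cla95}; see also~\cite{GW01}.

\begin{lemma}\label{lem:sampling}
Let $k,n\geq 1$, let $|W|\leq n$, and let $h\colon 2^W\to 2^W$ be a monotone map with $Q\subseteq h(Q)$ for all $Q$.
Suppose that every $Q\subseteq W$ has at most $k$ elements $w$ with $w\notin h(Q\setminus\{w\})$.
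Then $h(Q)=W$ for some $Q$ of size at most $2k(1+\log n)$.
\end{lemma}

\begin{proof}
We claim that every $W'\subseteq W$ has a subset $Q'$ of size at most $2k$ with $|W'\setminus h(Q')|\leq |W'|/2$.
If $|W'|\leq 2k$, take $Q'=W'$.
Otherwise, choose uniformly a $2k$-element subset $R$ of $W'$, then an element $w\in R$, and put $Q'=R\setminus\{w\}$.
The event $w\notin h(Q')$ has probability at most $1/2$.
Given $Q'$, the element $w$ is uniform in $W'\setminus Q'$, so some value of $Q'$ is as claimed.

Start from $W'=W$ and repeatedly replace $W'$ by $W'\setminus h(Q')$.
Nothing remains after $1+\lfloor\log n\rfloor$ rounds.
By monotonicity, the union of the chosen sets is as required.
\end{proof}

We close the section with the example announced in the introduction.
Let $\Sigma$ have independent-width $k$, let $\B^+$ and $\B^-$ be dual, and let $\HH=\{X\setminus B\mid B\in\B^+\}$.
According to \cite[Corollary~4.6]{DN20}, the hypergraph $\HH$ has at most $|\Sigma|^k|\B^-|$ minimal transversals.
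Take $X=\{u_j,v_j,y_j\mid j\in[n]\}$ and the $2n$ implications
\[
\{y_1,\dots,y_{j-1},c\}\rightarrow y_j\qquad(j\in[n],\ c\in\{u_j,v_j\}).
\]
Of any two of them, one has its conclusion in the closure of the other's premise, so $k=1$.
Let $\B^+$ consist of the closed sets $X\setminus\{u_j,v_j,y_j\}$.
By induction on $j$, a closed set meeting all the triples $\{u_j,v_j,y_j\}$ contains every $y_j$.
Hence $\B^-=\{\{y_1,\dots,y_n\}\}$, whereas $\HH$ has $3^n$ minimal transversals.

\section{Closure systems of large independent-width}\label{sec:large}

We first show that the exponent has to grow linearly with the width, even if an arbitrary quasi-polynomial factor is allowed.
The construction is that of Babin~\cite{Bab26}, with two changes that control the width: several clauses share a chain, and the chains can be followed backwards.
We use ETH in the following form, given by the sparsification lemma~\cite{IPZ01}: for some $\delta>0$, \textsc{3Sat} with $s$ clauses cannot be solved in time $O(2^{\delta s})$.

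\begin{theorem}\label{thm:eth}
Let $a\geq 1$ be a constant and let $g(k)=o(k)$.
Under ETH, neither \IrrEnum{} nor \BaseEnum{} can be solved in time $O\big(N^{g(k)+(\log N)^a}\big)$, where $k$ is the independent-width.
\end{theorem}

\begin{proof}
Consider a 3CNF formula with $s$ nonempty clauses on variables $x_1,\dots,x_n$, where $n\leq 3s$.
Let $L_j=\{x_j,\bar x_j\}$.
The \emph{conflict} of a clause is the set of the negations of its literals.
Put $r=\lceil s^{1/(a+2)}\rceil$ and split the clauses into $k=\lceil s/r\rceil$ groups of size at most $r$.
Let $V_i$ be the union of the conflicts of group $i$, so that $|V_i|\leq 3r$.

The ground set $X$ consists of the literals, of elements $w_{i,j}$ for $i\in[k]$ and $0\leq j\leq n$, and of an element $z$.
For each $i\in[k]$, the base $\Sigma$ has the implications
\[
\begin{array}{lrll}
\text{(i)} & K&\rightarrow\ w_{i,0} & \text{for each conflict $K$ of group $i$},\\
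\text{(ii)} & \{w_{i,j-1},\ell\}&\rightarrow\ w_{i,j} & \text{for } j\in[n] \text{ and } \ell\in L_j,\\
\text{(iii)} & \{w_{i,j}\}&\rightarrow\ w_{i,j-1} & \text{for } j\in[n],\\
\text{(iv)} & \{w_{i,n}\}&\rightarrow\ z. &
\end{array}
\]
Take two implications with the same index $i$, and compare their conclusions in the order $w_{i,0},\dots,w_{i,n},z$.
By (iii), the premise of the one with the later conclusion generates both conclusions.
Hence $\Sigma$ has independent-width at most $k$.

Let $W_{i,j}=\{w_{i,j},\dots,w_{i,n}\}$, and let $\M$ consist of the complements of the following sets:
\begin{itemize}
\item[(a)] $\{\ell\}$, for each literal $\ell$;
\item[(b)] $L_j\cup W_{i,j}$, for $i\in[k]$ and $j\in[n]$;
\item[(c)] $T\cup W_{i,0}$, for $i\in[k]$ and each $T\subseteq V_i$ meeting all the conflicts of group $i$;
\item[(d)] $L_j\cup W_{1,j}\cup\dots\cup W_{k,j}\cup\{z\}$, for $j\in[n]$.
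\end{itemize}
Each of these sets meets the premise of every implication whose conclusion it contains.
The members of $\M$ are thus closed in $\Sigma$.
We claim that $\M$ is a context of the closure system of $\Sigma$ if and only if the formula is unsatisfiable.

Suppose first that the formula has a satisfying assignment.
Its true literals form a closed set that avoids $z$ and meets every $L_j$.
Only the members of type (d) avoid $z$, and none of them contains this set.
So $\M$ is not a context.

Suppose now that the formula is unsatisfiable.
Let $F$ be closed and $b\notin F$.
We look for a member of $\M$ that contains $F$ and avoids $b$.
If $b$ is a literal, type (a) applies.
If $b=w_{i,j}$, then by (iii) we have $W_{i,0}\setminus F=W_{i,h}$ for some $h\leq j$.
When $h\geq 1$, the set $F$ avoids $L_h$ by (ii), and type (b) applies.
When $h=0$, the set $T=V_i\setminus F$ meets all the conflicts of group $i$ by (i), and type (c) applies.
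Finally let $b=z$.
If $F$ met every $L_j$, it would contain a conflict, and then $z$ by (i), (ii) and (iv).
So there is a largest $j$ with $F\cap L_j=\emptyset$.
By (ii) and (iv), $F$ avoids $W_{i,j}$ for every $i$, and type (d) applies.
This proves the claim.

Assume that one of the two problems has an algorithm as in the statement.
We may take $g$ nondecreasing.
Both $\Sigma$ and $\M$ are built in time $2^{O(r)}$.
Run the algorithm on $\Sigma$ in the case of \IrrEnum, and on $\M$ in the case of \BaseEnum.
If the formula is unsatisfiable, then $\Sigma$ and $\M$ describe the same closure system, which has at most $|\M|$ irreducibles and at most $|\Sigma|$ pseudo-closed sets.
Then $\log N=O(r)$, and the algorithm stops within $2^{O(rg(k)+r^{a+1})}=2^{o(s)}$ steps.

Fix any $\delta>0$ and let $s$ be large.
If the algorithm is still running after $2^{\delta s/2}$ steps, the formula is satisfiable.
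Otherwise its output tells whether $\M$ is a context for $\Sigma$.
For \IrrEnum, we check that each output belongs to $\M$.
For \BaseEnum, we check that each output has the same closure with respect to $\Sigma$ and to $\M$.
By the claim, this decides satisfiability in time $O(2^{\delta s})$, contrary to ETH.
\end{proof}

\section{Closure systems of small independent-width}\label{sec:small}

We prove Theorem~\ref{thm:main} by building both representations together, in the manner of joint generation for monotone functions~\cite{BI95,GK99}.
The main task is to find a set on which two partial representations disagree.
As in the algorithm of Fredman and Khachiyan~\cite{FK96}, the argument is driven by the frequencies of the elements.
The width is what allows progress when an element is rare.

Until further notice, $\Sigma$ is any set of implications on $X$ and $\M$ is any family of sets closed in $\Sigma$.
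Let $\sigma$ be the closure operator of $\Sigma$, and let $\psi(A)$ be the intersection of the members of $\M$ containing $A$.
A \emph{witness} is a set that is $\sigma$-closed and not $\psi$-closed.
It is \emph{minimal} if it contains no other witness.

Let $\Sigma_1$ consist of the implications of $\Sigma$ whose premise is a singleton, and let $\Sigma_2=\Sigma\setminus\Sigma_1$.
A \emph{matching} is a set of implications of $\Sigma_2$ for which \eqref{eq:matching} holds with sets $M_i\in\M$.
Let $k\geq 1$ be an integer such that no matching has more than $k$ implications, and put $N=|X|+|\Sigma|+|\M|$.
We write $A_\gamma$ and $b_\gamma$ for the premise and the conclusion of an implication $\gamma$.

For $x\in X$, let $\up x$ consist of $x$ and of the elements from which $x$ can be derived using $\Sigma_1$ alone.
The set $X\setminus\up x$ is closed in $\Sigma_1$, and every set closed in $\Sigma_1$ that avoids $x$ is disjoint from $\up x$.
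These two facts are used freely below.

\begin{lemma}\label{lem:core}
Let $F$ be a minimal witness.
There is a set $C\subseteq F$, equal to the $\sigma$-closure of the union of at most $2k(1+\log N)$ premises, such that $F\setminus\up x$ is $\psi$-closed for every $x\in F\setminus C$.
\end{lemma}

\begin{proof}
Let $W$ be the set of implications of $\Sigma_2$ whose premise lies in $F$.
For $Q\subseteq W$, put $C_Q=\sigma(\bigcup_{\gamma\in Q}A_\gamma)\subseteq F$ and $h(Q)=\{\gamma\in W\mid b_\gamma\in C_Q\}$.
The map $h$ is monotone and $Q\subseteq h(Q)$.

Let $\gamma\in Q$ satisfy $\gamma\notin h(Q\setminus\{\gamma\})$.
The $\sigma$-closed set $C_{Q\setminus\{\gamma\}}$ avoids $b_\gamma\in F$, so it is $\psi$-closed by the minimality of $F$.
Hence some $M_\gamma\in\M$ contains it and avoids $b_\gamma$.
The implications $\gamma\in Q$ of this kind therefore form a matching, and there are at most $k$ of them.
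Lemma~\ref{lem:sampling} gives a set $Q$ of the required size with $h(Q)=W$.

Put $C=C_Q$ and let $x\in F\setminus C$.
The set $F\setminus\up x$ is closed in $\Sigma_1$.
It contains $C$, hence all the conclusions of $W$, so it is closed in $\Sigma_2$ as well.
Being a proper subset of $F$, it is $\psi$-closed.
\end{proof}

\begin{lemma}\label{lem:exclude}
Let $\Gamma\subseteq\Sigma_2$ be nonempty, and let $G$ be a $\psi$-closed set containing no conclusion of $\Gamma$.
Then there is $M\in\M$ such that $G\subseteq M$ and $A_\gamma\not\subseteq M$ for at least $|\Gamma|/(2k)$ implications $\gamma\in\Gamma$.
\end{lemma}

\begin{proof}
For each $\gamma\in\Gamma$, choose $M_\gamma\in\M$ containing $G$ and avoiding $b_\gamma$.
Let $d$ be the maximum, over $\gamma\in\Gamma$, of the number of $\gamma'\in\Gamma$ with $A_{\gamma'}\not\subseteq M_\gamma$.
This count includes $\gamma$ itself, because $M_\gamma$ is closed in $\Sigma$.
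Join distinct $\gamma$ and $\gamma'$ by an edge if $A_{\gamma'}\not\subseteq M_\gamma$ or $A_\gamma\not\subseteq M_{\gamma'}$.
The resulting graph has average degree at most $2(d-1)$.
By Tur\'an's theorem it has a stable set of size at least $|\Gamma|/(2d-1)$.
A stable set is a matching, so $d\geq|\Gamma|/(2k)$.
\end{proof}

We now describe a short list of sets among which a witness can be found.
Put
\[
\varepsilon=\frac{1}{10k}\qquad\text{and}\qquad t=\lceil 30k\ln N\rceil+1.
\]
A \emph{cut} is a set of the form $X\setminus\up x$ or $M\cup\up x$, with $x\in X$ and $M\in\M$.
For $U\subseteq X$, let $U^\circ=X\setminus\bigcup_{y\notin U}\up y$ be the largest subset of $U$ closed in $\Sigma_1$.
The \emph{candidates} for a set $Z\subseteq X$ are of two kinds:
\begin{enumerate}
\item the sets $U^\circ$ and $U^\circ\setminus\up x$, where $x\in X$ and $U$ is the intersection of $Z$ with at most $t$ cuts;
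\item the sets $C\cup S$, where $C$ is the $\sigma$-closure of the union of at most $t$ premises and, for some sequence $A_1,\dots,A_t$ of premises (repetitions allowed),
\[
S=\{x\in X\mid \up x\text{ meets $A_i$ for at least $2\varepsilon t$ indices $i$}\}.
\]
\end{enumerate}
There are at most $N^2$ cuts, so the candidates can be listed in time $N^{O(k\log N)}$.

\begin{lemma}\label{lem:candidates}
If $Z$ contains a witness, then some candidate for $Z$ is a witness contained in $Z$.
\end{lemma}

\begin{proof}
Let $F\subseteq Z$ be a minimal witness.
For $U\supseteq F$, put
\[
\Gamma(U)=\{\gamma\in\Sigma_2\mid A_\gamma\subseteq U\text{ and }b_\gamma\notin F\}.
\]
Start with $U=Z$.
As long as $\Gamma(U)\neq\emptyset$ and some cut $D\supseteq F$ satisfies $|\Gamma(U\cap D)|\leq(1-\varepsilon)|\Gamma(U)|$, replace $U$ by $U\cap D$.
Since $(1-\varepsilon)^tN<1$, this stops after at most $t$ steps, with $F\subseteq U\subseteq Z$.

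Suppose first that $\Gamma(U)=\emptyset$.
Then every set between $F$ and $U$ is closed in $\Sigma_2$.
The sets $U^\circ$ and $U^\circ\setminus\up x$ with $x\notin F$ lie between $F$ and $U$ and are closed in $\Sigma_1$, so they are $\sigma$-closed.
Their intersection is $F$, which is not $\psi$-closed.
Hence one of them is a witness, and it is a candidate of the first kind.

Suppose now that $\Gamma=\Gamma(U)$ is nonempty.
We show that $F$ itself is a candidate of the second kind.
Let $C$ be given by Lemma~\ref{lem:core}, and note that $2k(1+\log N)\leq t$.
For $x\in X$, let $f(x)$ be the proportion of the implications of $\Gamma$ whose premise meets $\up x$.

If $x\notin F$, then the cut $X\setminus\up x$ contains $F$ and removes a proportion $f(x)$ of $\Gamma$.
As the process has stopped,
\begin{equation}\label{eq:rare}
f(x)<\varepsilon\qquad\text{for all }x\notin F.
\end{equation}
If $x\in F\setminus C$, then Lemma~\ref{lem:exclude} applies to $G=F\setminus\up x$.
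It gives $M\in\M$ with $F\subseteq M\cup\up x$ such that a proportion at least $1/(2k)=5\varepsilon$ of the implications of $\Gamma$ have a premise not contained in $M$.
Those of them whose premise also avoids $\up x$ are removed by the cut $M\cup\up x$.
Hence $5\varepsilon-f(x)<\varepsilon$, that is,
\begin{equation}\label{eq:frequent}
f(x)>4\varepsilon\qquad\text{for all }x\in F\setminus C.
\end{equation}

Draw $t$ implications of $\Gamma$ uniformly and independently, and define $S$ from their premises.
The number of drawn premises that meet $\up x$ is binomial with mean $f(x)t$.
By Chernoff's bounds, \eqref{eq:rare} implies that an element outside $F$ belongs to $S$ with probability at most $e^{-\varepsilon t/3}$.
Likewise, \eqref{eq:frequent} implies that an element of $F\setminus C$ is missing from $S$ with probability at most $e^{-\varepsilon t/2}$.
Both quantities are smaller than $1/N$.
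Thus some sequence gives $F\setminus C\subseteq S\subseteq F$, and then $F=C\cup S$.
\end{proof}

\begin{lemma}\label{lem:witness}
Given $\Sigma$ and $\M$, one can find a minimal witness, or conclude that there is no witness, in deterministic time $N^{O(k\log N)}$. The value of $k$ need not be given.
\end{lemma}

\begin{proof}
A subset of a matching is a matching, so the least admissible $k$ is found by exhaustive search in time $N^{O(k)}$.
Whether a set is a witness is tested in polynomial time.
By Lemma~\ref{lem:candidates}, we can therefore find a witness inside any given set $Z$ that contains one.
We do so for $Z=X$.
Having a witness $F$, we try $Z=F\setminus\{x\}$ for each $x\in F$, and replace $F$ whenever a smaller witness appears.
A minimal witness is reached after $O(|X|^2)$ searches.
\end{proof}

We return to a closure system $\CC$ with operator $\phi$, and apply Lemma~\ref{lem:witness} to the parts of its two representations that have been found so far.
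This is done in Algorithm~\ref{algo:main}.

\begin{algorithm}[ht]
$\Sigma\leftarrow\emptyset$; $\M\leftarrow\emptyset$\;
\While{there is a witness for $\Sigma$ and $\M$}{
  $F\leftarrow$ a minimal witness\;
  \eIf{$\phi(F)\neq F$}{
    {\bf output} $F$ as a pseudo-closed set\;
    add $F\rightarrow b$ to $\Sigma$ for every $b\in\phi(F)\setminus F$\;
  }{
    choose $b\in\psi(F)\setminus F$\;
    extend $F$ greedily to a maximal closed set $M$ avoiding $b$\;
    {\bf output} $M$ as an irreducible, and add it to $\M$\;
  }
}
\caption{Joint enumeration of the pseudo-closed sets and the irreducibles of a closure system, given an oracle for its closure operator $\phi$.}\label{algo:main}
\end{algorithm}

\begin{theorem}\label{thm:oracle}
Algorithm~\ref{algo:main} outputs every pseudo-closed set and every irreducible of $\CC$ exactly once, and nothing else.
It makes at most $|X|+1$ calls to $\phi$ per output.
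If $\CC$ has reduced width at most $k$, where $k\geq1$, then after $i$ outputs it produces the next one, or stops, in time $(|X|+i)^{O(k\log(|X|+i))}$.
\end{theorem}

\begin{proof}
Assume that the outputs so far are correct.
Then $\Sigma$ is valid and $\M\subseteq\CC$, so that $\sigma(A)\subseteq\phi(A)\subseteq\psi(A)$ for all $A$.
Let $Q$ be a pseudo-closed set that has not been output.
A premise $P$ of $\Sigma$ contained in $Q$ is a pseudo-closed proper subset of $Q$, whence $\phi(P)\subseteq Q$.
So $Q$ is $\sigma$-closed, and since it is not closed, it is a witness.

Let $F$ be the current minimal witness.
Suppose that $F$ is not closed.
By the above, every pseudo-closed $Q\subsetneq F$ has been output, and so $\phi(Q)\subseteq F$.
Hence $F$ is pseudo-closed.
It is new, since the pseudo-closed sets already output are not $\sigma$-closed.
Suppose instead that $F$ is closed.
Then $M$ is irreducible, and it is obtained with at most $|X|$ calls to $\phi$.
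It is new, since every member of $\M$ containing $F$ contains $b$.

The algorithm therefore stops.
At that point there is no witness, so all pseudo-closed sets have been output.
Moreover every closed set is $\psi$-closed, so $\M$ is a context and includes all the irreducibles.

For the running time, consider an implication $P\rightarrow b$ of $\Sigma_2$.
The set $P$ is pseudo-closed and has at least two elements.
For $a\in P$, the singleton $\{a\}$ is closed or pseudo-closed, as $\emptyset$ is closed.
In both cases $\phi(\{a\})\subseteq P$, so $P\rightarrow b$ is compound.
Every matching is thus an independent set of compound implications, and has size at most $k$.
As $|\Sigma|+|\M|\leq i|X|$, the bound follows from Lemma~\ref{lem:witness}.
\end{proof}

An input base or context provides the oracle.
The number of pseudo-closed sets is at most the size of any base, and the number of irreducibles is at most the size of any context.
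Hence in both \IrrEnum{} and \BaseEnum{}, the outputs of the unwanted kind are no more numerous than the items of the input.
Theorem~\ref{thm:main} follows.

\section{Lattices given by their irreducibles}\label{sec:irr}

We now show that when the width is small, every closed set lies in a simple interval of the lattice whose top is the intersection of few irreducibles.
The next lemma is a counterpart of Lemma~\ref{lem:core}, with intersections in place of joins.

\begin{lemma}\label{lem:top}
Let $\M$ be a context of $\CC$.
Let $\I$ be a set of valid implications with no independent subset of size larger than $k$, where $k\geq1$.
For every closed set $F$, there is an intersection $U\supseteq F$ of at most $2k(1+\log|X|)$ members of $\M$ such that every implication of $\I$ whose premise lies in $U$ has its conclusion in $F$.
\end{lemma}

\begin{proof}
Let $W=X\setminus F$.
For each $w\in W$, choose $M_w\in\M$ containing $F$ and avoiding $w$.
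For $Q\subseteq W$ put $U_Q=\bigcap_{w\in Q}M_w$.
Let $h(Q)$ be the set of those $w\in W$ for which $\I$ has no implication $A\rightarrow w$ with $A\subseteq U_Q$.
The map $h$ is monotone, and $Q\subseteq h(Q)$ because $U_Q$ is closed and avoids $Q$.

Each $w\in Q$ with $w\notin h(Q\setminus\{w\})$ is the conclusion of an implication of $\I$ whose premise lies in $M_{w'}$ for all $w'\in Q\setminus\{w\}$.
These implications satisfy~\eqref{eq:matching}, so there are at most $k$ such elements $w$.
Lemma~\ref{lem:sampling} gives $Q$ with $h(Q)=W$, and we take $U=U_Q$.
\end{proof}

\begin{lemma}\label{lem:bounds}
If $\CC$ has $m$ irreducibles and independent-width $k$, then $2^k\leq\beta\leq(m+1)^{2k(1+\log|X|)}$.
\end{lemma}

\begin{proof}
If $k=0$ then $\CC=2^X$ and $\beta=1$. Let $k\geq1$.

For a closed set $U$, let $C_U$ be the set of conclusions of the valid implications whose premise lies in $U$.
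Every set $K$ with $C_U\subseteq K\subseteq U$ is closed, as an element of $\phi(K)\setminus K$ would belong to $C_U$.
So these sets form a cube that depends only on $U$.
Apply Lemma~\ref{lem:top} with the irreducibles as $\M$ and all valid implications as $\I$.
It shows that every closed set lies in the cube of an intersection of at most $2k(1+\log|X|)$ irreducibles.
This is the upper bound.

For the lower bound, let $A_i\rightarrow b_i$, $i\in[k]$, be independent.
For $R\subseteq[k]$ put $F_R=\phi(\bigcup_{i\in R}A_i)$, so that $b_i\in F_R$ if and only if $i\in R$.
Suppose that a cube contains $F_R$ and $F_{R'}$, and that $i\in R\setminus R'$.
Its least member avoids $b_i$, so the cube also contains $F_R\setminus\{b_i\}$.
This set contains $A_i$ and is not closed, a contradiction.
Hence no cube contains two of the $2^k$ sets $F_R$.
\end{proof}

The logarithm in the exponent is needed even for width one.
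To see this we use tournaments without small dominating sets, which were first obtained by Erd\H{o}s~\cite{Erd63}.

\begin{lemma}\label{lem:tight}
For all large $n$ and all $k\in[n]$, there is a closure system on $kn$ elements with independent-width $k$, at most $kn^4$ irreducibles, and $\log\beta\geq k(\log n)^2/10$.
\end{lemma}

\begin{proof}
Put $t=\lfloor(\log n)/4\rfloor$.
Consider a random tournament on a set $V$ of $n$ vertices, and a set $Z\subseteq V$ of size at most $t$.
The number of vertices outside $Z$ that beat every vertex of $Z$ is binomial, with mean at least $(n-t)n^{-1/4}$.
It is smaller than $n^{3/4}/2$ with probability $e^{-\Omega(n^{3/4})}$.
There are at most $(n+1)^t$ sets $Z$, so we can fix a tournament in which this number is at least $n^{3/4}/2$ for all of them.
In particular, the set $N^-(v)$ of the vertices beating $v$ has size at least $n^{3/4}/2$ for every $v$.

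Let $\CC_1$ be the closure system with base $\{N^-(v)\rightarrow v\mid v\in V\}$.
Of any two vertices one beats the other, so $\CC_1$ has independent-width one.
A set $V\setminus Y$ is closed if and only if each vertex of $Y$ is beaten by another vertex of $Y$.
The complement of an irreducible is a minimal set $Y$ with this property among those containing some vertex $b$.
The initial strong component of $Y$ is not a single vertex, so each of its vertices lies on a directed triangle inside it.
Choose such a triangle, through $b$ if $b$ is in that component.
The triangle together with $b$ has the property, so $|Y|\leq4$.
Thus $\CC_1$ has at most $n^4$ irreducibles.

Let $F\subseteq V$ omit each vertex independently with probability $p=n^{-1/2}$.
The probability that $F$ is not closed is at most $n(1-p)^{n^{3/4}/2}\leq 1/2$.
We claim that $F$ belongs to any given cube of $\CC_1$ with probability at most $p^t$.
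Let $C$ and $U$ be the least and the greatest member of the cube, and let $Z=V\setminus U$.
The claim is clear if $|Z|\geq t$.
Otherwise, let $v\notin Z$ beat every vertex of $Z$.
Then $N^-(v)\subseteq U\setminus\{v\}$, so $U\setminus\{v\}$ is not closed, which forces $v\in C$.
Hence $|C|\geq n^{3/4}/2$, and $C\subseteq F$ has probability at most $e^{-n^{1/4}/2}\leq p^t$.

Let $\CC$ be defined by $k$ copies of this base on disjoint ground sets.
It has independent-width $k$ and at most $kn^4$ irreducibles, and its cubes are the products of $k$ cubes of $\CC_1$.
The union of $k$ independent copies of $F$ is closed with probability at least $2^{-k}$, and lies in any given cube with probability at most $p^{tk}$.
Therefore $\beta\geq(n^{t/2}/2)^k$, which gives the bound for large $n$.
\end{proof}

In Lemma~\ref{lem:tight} we have $\log m\leq5\log n$ and $\log|X|\leq2\log n$, so that $\beta\geq m^{(k\log|X|)/100}$.
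Together with Lemma~\ref{lem:bounds}, this proves Theorem~\ref{thm:cover}.

Inside a cube, dualization is hypergraph dualization.
In order to treat the reduced width we replace cubes by distributive intervals, and use the following result of Elbassioni~\cite{Elb22}.
Suppose we are given a poset $P$, a family of ideals of $P$ and a family of filters of $P$, with $\nu$ sets in total, such that each of the ideals meets each of the filters.
Then in time $\nu^{o(\log\nu)}|P|^{O(1)}$ one can find an ideal that contains none of the given ideals and meets all the given filters, or conclude that there is none.

\begin{theorem}\label{thm:dual}
Let $\CC$ be given by a context $\M$ and have reduced width at most $k$, where $k\geq1$.
Then the duality of two antichains $\B^+$ and $\B^-$ can be tested, and $\B^-$ can be computed from $\B^+$, in time $N^{O(k\log N)}$, where $N=|X|+|\M|+|\B^+|+|\B^-|$.
\end{theorem}

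\begin{proof}
For a closed set $U$, let $D_U$ be the set of conclusions of the compound implications whose premise lies in $U$.
It is computable in polynomial time, since
\[
b\in D_U\iff b\in\phi\big(\{a\in U\mid b\notin\phi(\{a\})\}\big).
\]
By~\eqref{eq:matching}, the reduced width is at least $r$ if and only if there are $M_1,\dots,M_r\in\M$ such that $D_{U_i}\not\subseteq M_i$ for all $i$, where $U_i=\bigcap_{j\neq i}M_j$.
It can thus be computed in time $N^{O(k)}$, and we may assume that $k$ is known.

Fix $U$ and put $C=\phi(D_U)\subseteq U$.
A set $K$ with $C\subseteq K\subseteq U$ is closed if and only if $\phi(\{a\})\subseteq K$ for all $a\in K$.
Indeed, under this condition any $b\in\phi(K)\setminus K$ would make $K\rightarrow b$ compound, and would belong to $C$.
Order $U\setminus C$ by letting $x\leq y$ when $x\in\phi(\{y\})$, and identify equivalent elements.
The closed sets between $C$ and $U$ are then the sets $C\cup J$, where $J$ is an ideal of this poset.
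By Lemma~\ref{lem:top}, applied to the compound implications, these intervals cover $\CC$ as $U$ ranges over the intersections of at most $2k(1+\log|X|)$ members of $\M$.

To test duality, first check that no member of $\B^-$ is contained in a member of $\B^+$.
It remains to look for a closed set $F$ that contains no member of $\B^-$ and is contained in no member of $\B^+$.
We search each interval in turn.
Take the ideals $I\setminus C$ for $I\in\B^-$ with $I\subseteq U$, and the filters $U\setminus B$ for $B\in\B^+$ with $C\subseteq B$.
They meet pairwise, as $(I\setminus C)\cap(U\setminus B)=I\setminus B\neq\emptyset$.
The other members of $\B^-$ and $\B^+$ impose no condition in the interval.
So $F=C\cup J$ is as wanted exactly when $J$ contains none of these ideals and meets all these filters, and Elbassioni's algorithm applies.
There are $N^{O(k\log N)}$ intervals, which gives the time bound.

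To compute $\B^-$, run the same search with the members found so far.
If it returns a set $F$, replace $F$ by $F\cap M$ as long as some $M\in\M$ makes $F\cap M$ a proper subset of $F$ that is contained in no member of $\B^+$.
Every closed proper subset of $F$ lies in some $F\cap M\neq F$.
Hence the final set is minimal among the closed sets contained in no member of $\B^+$, and it is a new member of $\B^-$.
The enumeration is complete after $|\B^-|+1$ searches.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

The independent-width is an invariant of a closure system.
Together with the number of irreducibles and the size of the ground set, it determines the size of a smallest cover by cubes up to a quasi-polynomial.
When it is polylogarithmic, both translations, as well as dualization from a context, can be carried out in output quasi-polynomial time.

We leave two questions open.
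First, Theorems~\ref{thm:main} and~\ref{thm:eth} differ by a factor $\log N$ in the exponent.
For constant width, can the translation be reduced in polynomial time to hypergraph dualization, or at least be solved within the bound $N^{O(\sqrt{\log N/\log\log N})}$ now known for that problem~\cite{EGR26}?
By Lemma~\ref{lem:tight}, a polynomial reduction cannot proceed by listing a cover by cubes.
Second, the closure systems of that lemma are not convex geometries.
Are convex geometries of bounded independent-width covered by a number of cubes that is polynomial in the number of irreducibles?

\end{document}
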